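# A Short Proof of the Asymptotic Variance Formulas for One Iteration of FastICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FastICA is a standard algorithm for independent component analysis. Tichavský, Koldovský and Oja stated that one iteration from the correct solution leaves asymptotically normal interference, and gave its variance for the one-unit and symmetric versions. This paper gives a short proof that needs no matrix expansions, second derivatives or fourth moments. It assumes independent sources of finite variance, a continuously differentiable nonlinearity whose moments exist locally uniformly, and nondegeneracy of the sources concerned. The variances include a known centering correction. A supplement admits one degenerate source, such as a Gaussian one, under further conditions. Three examples show that the original statement is false without amendments of this kind.

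## 1. INTRODUCTION

Independent component analysis (ICA) recovers independent signals from their linear mixtures. FastICA, due to Hyvärinen and Oja (see [2]), does so by alternating a nonlinear update with a normalization.

Its accuracy has been studied for one unit [1, 5], for the kurtosis contrast [3], and for the symmetric version with a general nonlinearity [4, 6, 7, 9]. Our subject is Proposition 1 of Tichavský, Koldovský and Oja [6]. Their argument expands in turn the whitening matrix, the whitened data, the nonlinearity and the update. It then applies a perturbation formula for the symmetric orthogonalization, whose proof is omitted in [6].

Later treatments concern fixed points of the algorithm. Miettinen et al. [3, 4] work from estimating equations and assume fourth moments. Wei [9] uses M-estimation and assumes polynomial growth of four derivatives of the contrast. Both routes also require a consistent solution of the equations.

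The proof below replaces these steps by two observations.

1. An affine function can be subtracted from the nonlinearity without changing the algorithm. If it is chosen to make the derivative have mean zero, the error of the starting point has no first-order effect. The whitening matrix then never has to be expanded.
2. The symmetric orthogonalization need not be expanded either. It leaves a small residual, and computing one inner product of that residual in two ways gives the gain. The one-unit version is the case of zero residual.

The ingredients have precedents. The cancellation of affine terms is noted in [8], and insensitivity to the starting point underlies the quadratic convergence in [2]. The symmetry used in the second observation is the one-iteration counterpart of the estimating equations in [3, 4, 9]. The contribution here is the short argument that combines them. The variance formulas themselves are known.

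## 2. DATA MODEL AND THE METHOD

The data are $\mathbf X=\mathbf A\mathbf S$, where $\mathbf A$ is a nonsingular $d\times d$ matrix, $d\ge2$. The rows $\mathbf s_1,\dots,\mathbf s_d$ of $\mathbf S$ are independent, and $\mathbf s_k$ consists of $N$ independent copies of a variable $s_k$ with mean 0 and variance 1.

A *signal* is a vector in $\mathbb R^N$. Functions and products of signals are taken elementwise, a bar denotes the sample mean, and

$$\langle \mathbf x,\mathbf y\rangle=\overline{\mathbf x\mathbf y},\qquad \|\mathbf x\|^2=\langle \mathbf x,\mathbf x\rangle .$$

Limits of random quantities are in probability as $N\to\infty$, unless stated otherwise. Order symbols for signals refer to this norm. We write $a\doteq b$ for $a-b=o_p(N^{-1/2})$ and ignore events whose probability tends to zero.

### 2.1. Preprocessing

The normalized sources are $\mathbf u_k=(\mathbf s_k-\bar{\mathbf s}_k)/\sigma_k$, where $\sigma_k=\|\mathbf s_k-\bar{\mathbf s}_k\|\to1$. Their Gram matrix $\mathbf R$ has unit diagonal, and for $k\ne\ell$

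$$R_{k\ell}=\frac{\langle \mathbf s_k,\mathbf s_\ell\rangle-\bar{\mathbf s}_k\bar{\mathbf s}_\ell}{\sigma_k\sigma_\ell}\doteq\langle \mathbf s_k,\mathbf s_\ell\rangle=O_p(N^{-1/2}). \tag{1}$$

Centering and whitening turn $\mathbf X$ into a matrix $\mathbf Z$ whose rows are an orthonormal basis of $\mathcal L=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_d)$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

### 2.2. The FastICA algorithm

Up to an irrelevant factor $N$, the update of a demixing matrix $\mathbf W$ with nonlinearity $g$ is

$$\mathbf W^+=N^{-1}\big\{g(\mathbf W\mathbf Z)\mathbf Z^T-\operatorname{diag}[g'(\mathbf W\mathbf Z)\mathbf 1_N]\,\mathbf W\big\}.$$

In terms of the rows $\mathbf y_k$ of $\mathbf W\mathbf Z$ and $\mathbf v_k$ of $\mathbf W^+\mathbf Z$, this says

$$\mathbf v_k=\Pi g(\mathbf y_k)-\overline{g'(\mathbf y_k)}\,\mathbf y_k. \tag{2}$$

The one-unit version returns $\hat{\mathbf u}_k=\mathbf v_k/\|\mathbf v_k\|$. The symmetric version returns the orthonormal basis $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_d$ of $\mathcal L$ for which

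$$\mathbf v_k=\sum_m P_{km}\hat{\mathbf u}_m,\qquad \mathbf P=(\mathbf W^+\mathbf W^{+T})^{1/2}. \tag{3}$$

The matrix $\mathbf P$ is symmetric and positive semidefinite, and $\mathbf P^2$ is the Gram matrix of the $\mathbf v_k$. If $\mathbf P$ is singular, any orthonormal basis satisfying (3) may be used.

### 2.3. Measure of the separation quality

The *gain matrix* $\mathbf G$ and its initial value $\mathbf B$ are defined by

$$\hat{\mathbf u}_k=\sum_m G_{km}\mathbf u_m,\qquad \mathbf y_k=\sum_m B_{km}\mathbf u_m .$$

Output signs are chosen so that $G_{kk}\ge0$. The start from the correct solution in [6] is $\mathbf B=\mathbf R^{-1/2}$. By (1), the eigenvalues of $\mathbf R$, and hence of $\mathbf R^{-1/2}$, are $1+O_p(N^{-1/2})$. This start therefore satisfies

$$\|\mathbf y_k\|=1\ \text{ for all }k,\qquad \mathbf B-\mathbf I=O_p(N^{-1/2}). \tag{4}$$

## 3. ANALYSIS

Let $J_\delta(s)=\{x:|x-s|\le\delta(1+|s|)\}$, and put

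$$\mu_k=E[s_kg(s_k)],\quad \rho_k=E[g'(s_k)],\quad \beta_k=E[g^2(s_k)],\quad \gamma_k=E[g(s_k)],$$

$$\lambda_k=|\mu_k-\rho_k|,\qquad \tau_k=\beta_k-\gamma_k^2-\mu_k^2 .$$

Source $k$ is called *degenerate* if $\lambda_k=0$.

**Proposition 1.** *Assume that*

*(i) the sources are as in Section 2;*

*(ii) $g$ is continuously differentiable;*

*(iii) for some $\delta>0$ and every $k$,*

$$E\sup_{x\in J_\delta(s_k)}\big[g^2(x)+|g'(x)|\big]<\infty; \tag{5}$$

*(iv) one iteration is made from the correct solution, or from any start satisfying (4).*

*Then, for $k\neq\ell$, the gains $N^{1/2}G^{1U}_{k\ell}$ and $N^{1/2}G^{SYM}_{k\ell}$ of the two versions converge in distribution to centered normal laws with variances*

$$V^{1U}_{k\ell}=\frac{\tau_k}{\lambda_k^2}\qquad\text{if }\lambda_k>0, \tag{6}$$

$$V^{SYM}_{k\ell}=\frac{\tau_k+\tau_\ell+\lambda_\ell^2}{(\lambda_k+\lambda_\ell)^2}\qquad\text{if }\lambda_k,\lambda_\ell>0. \tag{7}$$

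*The remaining sources may be degenerate.*

The proof is in Section 5. The statement compares with the one in [6] as follows.

(a) When $\gamma_k=\gamma_\ell=0$, as for odd $g$ and symmetric sources, (6) and (7) are exactly formulas (18) and (19) of [6]. Otherwise those formulas lack a centering term (Example 1). This correction is known [5, 9].

(b) In [6], $g$ has two continuous derivatives, and only the existence of $\mu_k,\rho_k,\beta_k$ is required. That is insufficient (Example 2), so (5) asks for integrability uniformly under small changes of location and scale. It adds nothing to the hypotheses of [6] when $g'$ is bounded, when $g$ is a polynomial, or when the sources are bounded. In particular, it adds nothing for "tanh", "gauss" and "pow3".

(c) Requiring all denominators in [6] to be nonzero means that every $\lambda_k$ is positive, and the perturbation lemma used there requires the same. Formula (7) alone also makes sense with one degenerate source. It can then fail (Example 3), but it holds under the following conditions.

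**Proposition 2.** *Assume (i)–(iv), and let exactly one source $j$ be degenerate. Let $g$ be twice continuously differentiable and put $\psi(x)=xg(x)-g'(x)$. Suppose that*

$$E\Big[s_j^4+\psi^2(s_j)+(1+|s_j|)\sup_{x\in J_\delta(s_j)}|\psi'(x)|\Big]<\infty, \tag{8}$$

*and that $\psi(s_j)$ is not almost surely a polynomial in $s_j$ of degree at most two. Then the normal limit with variance (7) holds for all $k\ne\ell$. Both conditions on $\psi$ hold if $s_j$ is Gaussian and $g''$ has polynomial growth.*

The proof is in Section 6.

## 4. EXAMPLES

These examples justify the amendments and are not used in the proofs. Examples 2 and 3 have $d=2$ and $\mathbf B=\mathbf R^{-1/2}$, so that

$$B_{12}=\tfrac12\big[(1+R_{12})^{-1/2}-(1-R_{12})^{-1/2}\big]\doteq-R_{12}/2 .$$

**Example 1 (centering).** Adding a constant to $g$ leaves (2), $\mu_k$ and $\rho_k$ unchanged, but it can make $\beta_k$ arbitrarily large. Hence $\tau_k$ cannot be replaced by $\beta_k-\mu_k^2$ in general.

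**Example 2 (existence of moments is insufficient).** Let both sources be distributed as $n/\pi$, where $n$ is symmetric, integer valued and unbounded, with variance $\pi^2$. The factor $\pi$ cancels in $\mathbf u_k$, so the entries of $\mathbf y_1$ are algebraic. The nonzero ones therefore avoid the lattice $\pi^{-1}\mathbb Z$. Take

$$g(x)=\sin(2\pi^2x)+\sum_{i\ge1} f_i(x),$$

where $f_i$ is smooth and odd, $|f_i|\le1$, and its support lies in $\{L_i<|x|<L_{i+1}\}$ and avoids the lattice. Then $\mu_k=\beta_k=\gamma_k=0$ and $\rho_k=2\pi^2$, so (6) predicts variance zero.

Choose the $f_i$ inductively, starting from $L_1=1$. Since $\max_t|y_1(t)|\to\infty$, there are $N_i\ge i$ and finitely many samples of length $N_i$, of total probability at least $1-2^{-i}$, on which this maximum exceeds $L_i$. Take $L_{i+1}>L_i+1$ above all these maxima. At the finitely many entries with $|y_1(t)|>L_i$, make $f_i'$ so large that $\overline{g'(\mathbf y_1)}\ge N_i$ on each of these samples.

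As $|g|\le2$, (2) gives the one-unit output $\pm\mathbf y_1+O(1/N_i)$ on these samples. Along $N_i$, the limit law of $N^{1/2}|G^{1U}_{12}|$ is thus that of $N^{1/2}|B_{12}|$, namely $|\mathcal N(0,1/4)|$.

**Example 3 (a degenerate source).** Let $s_1$ be uniform on $\{\pm1\}$ and $s_2$ uniform on $\{\pm\frac15,\pm\frac75\}$. Let $g$ be smooth, odd and compactly supported, equal to $0$ near $\frac15$, to $1$ near $1$, and to $e^{x^2/2}$ near $\frac75$. Then (i)–(iv) hold, $\psi$ vanishes near the values of $s_2$, and

$$\lambda_1=1,\quad\tau_1=0,\quad\lambda_2=0,\quad\tau_2>0 .$$

Relation (17) below gives $G^{SYM}_{21}\doteq\varepsilon X_{21}-R_{12}$, with a random sign $\varepsilon$. By (3), $\varepsilon$ is the sign of $\det(\langle\mathbf v_k,\mathbf y_\ell\rangle)$ when this is nonzero. Here $\langle\mathbf v_2,\mathbf y_2\rangle=\overline{\psi(\mathbf y_2)}=0$, while (11) gives $\langle\mathbf v_1,\mathbf y_2\rangle\doteq R_{12}/2$ and $\langle\mathbf v_2,\mathbf y_1\rangle\doteq X_{21}$. Hence $\varepsilon=-\operatorname{sign}(X_{21}R_{12})$ with probability tending to one.

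Consequently $N^{1/2}|G^{SYM}_{21}|$ tends in law to $\sqrt{\tau_2}\,|\zeta_1|+|\zeta_2|$, with $\zeta_1,\zeta_2$ independent standard normal. The second moment of this limit exceeds the value $\tau_2+1$ given by (7).

## 5. APPENDIX – PROOF OF PROPOSITION 1

Call a random signal $\mathbf x$ *close to* $\mathbf s_k$ if $\max_t|x(t)-s_k(t)|/(1+|s_k(t)|)\to0$. We need one form of the law of large numbers.

**Lemma 1.** *Let $h$ be $\pm g$ plus an affine function, with $E[h'(s_k)]=0$. If $\mathbf x$ is close to $\mathbf s_k$, then for $\ell,m\ne k$,*

$$\|h(\mathbf x)-h(\mathbf s_k)\|\to0,\quad \overline{h'(\mathbf x)}\to0,\quad \overline{h'(\mathbf x)\mathbf u_m\mathbf u_\ell}\to0,\quad \overline{|h'(\mathbf x)\mathbf u_\ell|}=O_p(1).$$

*Proof.* The weight $\omega=1+\sum_{m\ne k}s_m^2$ is integrable and independent of $s_k$. By (5) and dominated convergence,

$$E\sup_{x\in J_\eta(s_k)}\big[(h(x)-h(s_k))^2+\omega\,|h'(x)-h'(s_k)|\big]\to0\qquad\text{as }\eta\downarrow0 .$$

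By closeness and Markov's inequality, the sample mean of the bracket evaluated at $\mathbf x$ tends to zero. This proves the first claim. It also lets us replace $\mathbf x$ by $\mathbf s_k$ in the others, because $1$, $|u_\ell(t)|$ and $|u_m(t)u_\ell(t)|$ are at most $O_p(1)\,\omega(t)$, uniformly in $t$. Those claims then follow from the definition of $\mathbf u_m$, the law of large numbers, independence, and $E[h'(s_k)]=0$. ∎

### A. Choice of the nonlinearity

Since $\Pi\mathbf 1_N=0$ and $\Pi\mathbf y_k=\mathbf y_k$, adding an affine function to $g$ does not change (2). Negating $g$ in row $k$ only negates $\mathbf v_k$ and $\hat{\mathbf u}_k$, in either version. In row $k$ we may therefore use

$$h_k(x)=\pm\,[g(x)-\gamma_k-\rho_kx],$$

with the sign of $\mu_k-\rho_k$ (plus if this is zero). Then

$$E[h_k(s_k)]=E[h_k'(s_k)]=0,\qquad E[s_kh_k(s_k)]=\lambda_k, \tag{9}$$

and for all $k,\ell$,

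$$\langle\mathbf v_k,\mathbf u_\ell\rangle=\langle h_k(\mathbf y_k),\mathbf u_\ell\rangle-\overline{h_k'(\mathbf y_k)}\,\langle\mathbf y_k,\mathbf u_\ell\rangle. \tag{10}$$

### B. Approximation for the updated signals

We show that

$$\langle\mathbf v_k,\mathbf u_k\rangle\to\lambda_k,\qquad \langle\mathbf v_k,\mathbf u_\ell\rangle\doteq\langle h_k(\mathbf s_k),\mathbf s_\ell\rangle=O_p(N^{-1/2})\quad(\ell\ne k). \tag{11}$$

Write $h=h_k$. Finite variance implies $\max_t|u_m(t)|=o_p(N^{1/2})$, so (4) gives $\max_t|y_k(t)-u_k(t)|\to0$. Thus $\mathbf u_k$, $\mathbf y_k$ and every signal between them are close to $\mathbf s_k$.

For $\ell=k$, Lemma 1 and (9) show that (10) tends to $\lambda_k$. For $\ell\ne k$, the last term of (10) is $o_p(1)O_p(N^{-1/2})$. It remains to check that

$$\langle h(\mathbf y_k),\mathbf u_\ell\rangle\doteq\langle h(\mathbf u_k),\mathbf u_\ell\rangle\doteq\langle h(\mathbf s_k),\mathbf s_\ell\rangle. \tag{12}$$

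*First relation.* By the mean value theorem, for some $\mathbf x$ between $\mathbf u_k$ and $\mathbf y_k$, the difference is

$$\sum_m(\mathbf B-\mathbf I)_{km}\,\overline{h'(\mathbf x)\mathbf u_m\mathbf u_\ell}.$$

The terms with $m\ne k$ are $o_p(N^{-1/2})$ by Lemma 1. For $m=k$, the sample mean is at most $O_p(1)\max_t|u_k(t)|=o_p(N^{1/2})$ in absolute value. Its coefficient is $O_p(N^{-1})$, because $1=\|\mathbf y_k\|^2=1+2(B_{kk}-1)+O_p(N^{-1})$.

*Second relation.* Put $\mathbf q=h(\mathbf u_k)-\overline{h(\mathbf u_k)}-h(\mathbf s_k)$, so that

$$\sigma_\ell\langle h(\mathbf u_k),\mathbf u_\ell\rangle=\langle h(\mathbf s_k),\mathbf s_\ell\rangle+\langle\mathbf q,\mathbf s_\ell\rangle .$$

The signal $\mathbf q$ depends only on $\mathbf s_k$. Hence $E[N\langle\mathbf q,\mathbf s_\ell\rangle^2\mid\mathbf s_k]=\|\mathbf q\|^2$, which tends to zero by Lemma 1 and (9). The conditional Chebyshev inequality gives $\langle\mathbf q,\mathbf s_\ell\rangle\doteq0$. As $\sigma_\ell\to1$, this proves (12) and (11).

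Since $\mathbf v_k\in\mathcal L$, (1) and (11) imply

$$\mathbf v_k=\langle\mathbf v_k,\mathbf u_k\rangle\,\mathbf u_k+O_p(N^{-1/2}). \tag{13}$$

In particular $\nu_k:=\|\mathbf v_k\|\to\lambda_k$, and $\langle\mathbf v_k,\mathbf v_m\rangle=O_p(N^{-1/2})$ for $m\neq k$.

### C. Approximation for G

Let $\lambda_k>0$, and define the residual $\mathbf r_k=\mathbf v_k-\nu_k\hat{\mathbf u}_k$. In the one-unit version it is zero. In the symmetric version its coordinates in the output basis are $(\mathbf P-\nu_k\mathbf I)\mathbf e_k$, where $\mathbf e_k$ is the $k$-th coordinate vector. All eigenvalues of $\mathbf P+\nu_k\mathbf I$ are at least $\nu_k$, so, with $|\cdot|$ the Euclidean norm,

$$\nu_k\|\mathbf r_k\|\le|(\mathbf P^2-\nu_k^2\mathbf I)\mathbf e_k|=\Big(\sum_{m\ne k}\langle\mathbf v_k,\mathbf v_m\rangle^2\Big)^{1/2}=O_p(N^{-1/2}).$$

In both versions, (13) now gives $G_{kk}\to1$ and $G_{km}=O_p(N^{-1/2})$ for $m\ne k$. For $\ell\ne k$ it follows that $\langle\hat{\mathbf u}_k,\mathbf u_\ell\rangle=\sum_mG_{km}R_{m\ell}\doteq G_{k\ell}+\langle\mathbf s_k,\mathbf s_\ell\rangle$.

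For any two distinct indices define

$$X_{k\ell}=\langle h_k(\mathbf s_k)-\lambda_k\mathbf s_k,\ \mathbf s_\ell\rangle,\qquad Y_{k\ell}=\langle h_\ell(\mathbf s_\ell),\mathbf s_k\rangle .$$

The definition of $\mathbf r_k$ and (11) give

$$\langle\mathbf r_k,\mathbf u_\ell\rangle\doteq X_{k\ell}-\lambda_kG_{k\ell}. \tag{14}$$

In the symmetric version with $\lambda_\ell>0$ we also have $\|\hat{\mathbf u}_\ell-\mathbf u_\ell\|\to0$. The same inner product is therefore

$$\langle\mathbf r_k,\mathbf u_\ell\rangle\doteq\langle\mathbf r_k,\hat{\mathbf u}_\ell\rangle=P_{k\ell}=P_{\ell k}=\sum_mG_{km}\langle\mathbf v_\ell,\mathbf u_m\rangle\doteq Y_{k\ell}+\lambda_\ell G_{k\ell}, \tag{15}$$

where we used $P_{\ell k}=\langle\mathbf v_\ell,\hat{\mathbf u}_k\rangle$ and (11). Equating (14) to zero, or to (15), yields

$$G^{1U}_{k\ell}\doteq\frac{X_{k\ell}}{\lambda_k},\qquad G^{SYM}_{k\ell}\doteq\frac{X_{k\ell}-Y_{k\ell}}{\lambda_k+\lambda_\ell}. \tag{16}$$

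### D. The variances

The variable $h_k(s_k)-\lambda_ks_k=\pm[g(s_k)-\gamma_k-\mu_ks_k]$ is centered, has variance $\tau_k$, and is uncorrelated with $s_k$. By independence, $(X_{k\ell},Y_{k\ell})$ is therefore the mean of $N$ i.i.d. centered vectors with covariance $\operatorname{diag}(\tau_k,\ \tau_\ell+\lambda_\ell^2)$. The central limit theorem applied to (16) gives (6) and (7). ∎

## 6. APPENDIX – PROOF OF PROPOSITION 2

### A. A random sign

This step uses only (i)–(iv) and the fact that $j$ is the only degenerate index. Section 5.C gives $\hat{\mathbf u}_k=\mathbf u_k+O_p(N^{-1/2})$ for $k\ne j$, both signals having norm one. The remaining basis vector in (3) must then satisfy $\varepsilon\hat{\mathbf u}_j=\mathbf u_j+O_p(N^{-1/2})$ for a random sign $\varepsilon$. Row $j$ of $\mathbf G$ describes $\varepsilon\hat{\mathbf u}_j$.

For $\ell=j$, (15) becomes $\langle\mathbf r_k,\mathbf u_j\rangle\doteq\varepsilon Y_{kj}$. Orthogonality of the outputs gives $G_{kj}+G_{jk}+R_{kj}\doteq0$. Together with (14), these relations yield

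$$G^{SYM}_{kj}\doteq\frac{X_{kj}-\varepsilon Y_{kj}}{\lambda_k},\qquad G^{SYM}_{jk}\doteq\frac{\varepsilon X_{jk}-Y_{jk}}{\lambda_k}. \tag{17}$$

### B. Asymptotic independence of the sign

Since $\|\mathbf v_j\|\to0$,

$$\varepsilon P_{jj}=\langle\mathbf v_j,\varepsilon\hat{\mathbf u}_j\rangle\doteq\langle\mathbf v_j,\mathbf y_j\rangle=\overline{\psi(\mathbf y_j)} .$$

Write $\mathbf y_j-\mathbf s_j=c_0+\sum_mc_m\mathbf s_m$. By (4), $B_{jj}=1+O_p(N^{-1})$ and $E[s_j^4]<\infty$, all the coefficients are $O_p(N^{-1/2})$, with $c_0\doteq-\bar{\mathbf s}_j$ and $c_j\doteq-\frac12(\overline{\mathbf s_j^2}-1)$.

Apply the mean value theorem to $\psi$, with intermediate signal $\mathbf x$. Using (8), the dominated convergence argument of Lemma 1 gives $\overline{\psi'(\mathbf x)}\to E[\psi'(s_j)]$ and $\overline{\psi'(\mathbf x)\mathbf s_m}\to E[\psi'(s_j)s_m]$. The last limit is zero for $m\ne j$. Hence $\varepsilon P_{jj}\doteq T:=\overline{\chi(\mathbf s_j)}$, where

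$$\chi(x)=\psi(x)-E[\psi'(s_j)]\,x-\tfrac12E[s_j\psi'(s_j)]\,(x^2-1).$$

The variable $\chi(s_j)$ has mean $\mu_j-\rho_j=0$ and, by hypothesis, finite positive variance. As $P_{jj}\ge0$, we get $\varepsilon=\operatorname{sign}T$ with probability tending to one.

Each summand of an $X$ or $Y$ in (17) is a function of $s_j$ times a centered function of $s_k$, so it is uncorrelated with $\chi(s_j)$. For either pair in (17), $N^{1/2}(X,Y,T)$ thus tends in law to three independent centered normal variables. Multiplying one of the first two by the sign of the third leaves their joint law unchanged. This proves (7) for pairs containing $j$, and Proposition 1 covers the other pairs.

### C. The Gaussian case

If $s_j$ is Gaussian and $g''$ has polynomial growth, (8) holds. Suppose $\psi(s_j)$ were almost surely a polynomial of degree at most two. Continuity and $E[\psi(s_j)]=0$ would give $xg(x)-g'(x)=bx+c(x^2-1)$ for all $x$, so $g(x)=b+cx+Ce^{x^2/2}$. Polynomial growth forces $C=0$. But an affine $g$ makes every source degenerate, contrary to the hypothesis. ∎
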